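# Activation Headroom: The Cost of Forecasting a Straight Line up to the Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a sigmoidal network is confined to an interval set by its output weights, so the network eventually loses track of a straight line. We ask how many neurons it needs to follow the line across the whole of this interval. For one hidden layer, an interval of length $2T$, and error at most $1$, the answer is $\Theta(\log^3T)$ with tanh or logistic activation, $(0.4537\ldots+o(1))\log^2T$ with the error function, and $\Theta(T)$ with arctan or softsign. The lower bounds allow arbitrary slopes, biases and signs. A second hidden layer reduces the tanh count to $O(\log^2T)$, so a straight line separates one hidden layer from two. We also obtain the optimal rates for approximating the uniform distribution by logistic and Gaussian location–scale mixtures.

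## 1 Introduction

Sigmoidal networks have long been known to forecast trends poorly (Zhang and Qi, 2005). Toller et al. (2024) attribute this to an *activation bottleneck*: if the hidden units take values in $[-1,1]$ and the absolute output weights sum to $V$, then all predictions lie in an interval of length $2V$. A straight line leaves every such interval. This argument gives a point by which the network must fail, and leaves open what it takes to get that far. Roughly speaking, we call the unused part of the interval the *headroom* of the network. With ample headroom, one neuron in its linear regime follows the line. Without headroom, the neurons must saturate at both ends of the line while their sum stays straight in between. In this paper we determine how many neurons this requires.

The contributions are: 1) Matching bounds of order $\log^3T$ for tanh and logistic networks. 2) The asymptotically exact count for the error function, and the order for heavy-tailed activations. 3) A depth separation whose hard function is the straight line. 4) The corresponding rates for finite mixtures.

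Several known results are close. De Ryck et al. (2021) approximate the identity with one tanh neuron and a large output weight. Bounds for whole classes of bounded output norm (Barron, 1993; Siegel and Xu, 2024) have errors that decay only polynomially in the width. Ma et al. (2024) find optimal sizes of Gaussian mixtures with one fixed variance. Root-exponential rates go back to Newman (1964), and Huybrechs and Trefethen (2023) relate them to sigmoids and graded meshes. The recent preprint *Sharp Gaussian Approximation on the Line* (2026) gives sharp rates for uniform approximation of piecewise analytic functions by sums of Gaussians, and also uses zero counts. Our problem differs because the target is linear and the difficulty comes from the weight constraint, which forces essentially positive coefficients. To our knowledge, neither the cubic law nor the constant for this positive problem was known.

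## 2 Theory

We first define headroom and an equivalent problem about mixtures, and then state the neuron counts. All proofs are in the appendix.

### 2.1 Definitions

Throughout, the activation $\sigma$ is continuous, increasing and odd, with limits $\pm1$. Examples are $\tanh$, $\operatorname{erf}$, $\frac2\pi\arctan$ and the softsign $u/(1+|u|)$. A logistic network is a tanh network after an affine change of parameters. Logarithms are natural.

Consider a network with one hidden layer and a linear output that predicts $x_t$ from a window of earlier values. On the line $x_t=t$, every pre-activation is affine in $t$. After constant neurons are absorbed into the bias, the prediction is

$$g(t)=b+\sum_{j=1}^n a_j\,\sigma\big(w_j(t-c_j)\big),\qquad w_j>0. \tag{1}$$

Conversely, every such $g$ arises from a window of length one.

**Definition 1 (Headroom).** Let $T\ge2$ be an integer. A network *forecasts the line up to $T$* if $|g(t)-t|\le1$ for $t=-T,\dots,T$. Its *headroom* is $\sum_j|a_j|-T$, where the $a_j$ are its output weights. For $H\ge0$, let $N_\sigma(T,H)$ be the least number of neurons in a network (1) that forecasts the line up to $T$ with headroom at most $H$.

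The bottleneck argument shows that the headroom is at least $-1$. Thus $H=0$ asks the network to attain the bottleneck bound up to the error tolerance.

**Definition 2 (Ramp Complexity).** Put $S=(1+\sigma)/2$ and $r_L(x)=\min(\max(x,0),L)$. A *mixture* is a function

$$M(x)=\sum_{j} m_j\,S\big(w_j(x-c_j)\big),\qquad m_j,w_j>0,$$

with finitely many terms. We call $m_j$ the mass and $c_j$ the center of term $j$. Let $n_\sigma(L)$ be the least number of terms in a mixture with $\sup_{x\in\mathbb R}|M(x)-r_L(x)|\le1$.

Replacing $M(x)$ by $M(Kx)/K$ divides both the length and the error by $K$. In particular, $n_\sigma$ is non-decreasing.

### 2.2 Results

Small headroom leaves little room for negative weights, and it forces the network to flatten outside the data. This links the two definitions.

**Lemma 3.** *For all $T\ge2$ and $H\ge0$,*
$$n_\sigma\Big(\frac{2T}{9(1+H)}\Big)\le N_\sigma(T,H)\le n_\sigma(4T).$$

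The main tool for tanh says that a steep neuron of large mass needs many neighbors.

**Lemma 4.** *There is an absolute constant $C_0\ge2$ with the following property. Let $M$ be a tanh mixture with $\|M-r_L\|_\infty\le1$. Let $Y>0$ and $R\ge1$, and suppose that $[x_0-RY,x_0+RY]\subset[0,L]$ contains the centers of $n$ terms. Then, for each integer $q\ge1$, every term with $|c_j-x_0|\le Y$ and $w_j\ge2/Y$ satisfies*
$$m_j\le C_0^{\,n+q}\,(1+LR^{-q}).$$

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for $T\ge2$ and $0\le H\le T-1$,*
$$c\log^3\frac{T}{1+H}\le N_{\tanh}(T,H)\le C\log^3T .$$

Hence the count is $\Theta(\log^3T)$ at zero headroom, and it keeps this order for $H\le T^{1-\theta}$ with any fixed $\theta>0$. For the error function we can also find the leading constant. Let

$$\gamma=\min_{0<v<\pi/4}\frac{\cos^2v}{v\cos2v}\approx2.851 .$$

**Theorem 6.** *If $T\to\infty$ and $0\le H\le T^{o(1)}$, then*
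$$N_{\operatorname{erf}}(T,H)=\Big(\frac{\gamma}{2\pi}+o(1)\Big)\log^2T.$$

Activations that saturate slowly, such as arctan and softsign, need as many neurons as a staircase, up to a constant factor.

**Proposition 7.** *If $1-\sigma(u)\ge c/(1+u)$ for some $c>0$ and all $u\ge0$, then $N_\sigma(T,0)=\Theta(T)$.*

A second hidden layer saves a logarithm for tanh.

**Theorem 8.** *For large $T$, a tanh network with two hidden layers and at most $13\log^2T$ neurons forecasts the line up to $T$ with zero headroom.*

Finally, $r_L/L$ is the distribution function of a uniform law, which gives the following.

**Corollary 9.** *The Kolmogorov distance from the uniform distribution on $[0,1]$ to the $n$-component location–scale mixtures is $\exp(-\Theta(n^{1/3}))$ for logistic components and $\exp\big(-(1+o(1))\sqrt{2\pi n/\gamma}\,\big)$ for Gaussian components.*

## 3 Example

The results concern the best possible weights, so we give a calculation in place of a training experiment. Since $|u-\tanh u|\le|u|^3/3$, the single neuron $V\tanh(t/V)$ has error at most $T^3/(3V^2)$ on $[-T,T]$. For the line from $-20$ to $20$ used by Toller et al. (2024), $V=52$ suffices. In general $V=T^{3/2}$ suffices, but the data then occupy only a fraction $T^{-1/2}$ of the output interval. The table compares this with our results.

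| Activation | Hidden layers | Allowed headroom | Neurons |
|---|---|---|---|
| tanh | 1 | $T^{3/2}$ | $1$ |
| tanh | 1 | from $0$ to $T^{1-\theta}$ | $\Theta(\log^3T)$ |
| tanh | 2 | $0$ | $O(\log^2T)$ |
| erf | 1 | $0$ | $(0.4537\ldots+o(1))\log^2T$ |
| arctan, softsign | 1 | $0$ | $\Theta(T)$ |

## 4 Discussion

**Where the three logarithms come from.** The distance $d$ to an end of the line ranges over about $\log T$ dyadic scales. On the larger scales, a tanh neuron of substantial mass must have width $O(d/\log T)$, or its tail uses up the headroom. Each scale therefore splits into about $\log T$ windows. Lemma 4 shows that each window needs about $\log T$ neurons to cancel its ripples.

**How to lower the cost.** A headroom of $T^{0.99}$ does not change the order for tanh. Faster saturation does, and so does a second hidden layer. The proof of Theorem 8 places an approximate inverse sigmoid *before* the last sigmoid. This reverses the order in a remedy proposed by Toller et al. (2024) and keeps the output bounded.

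**Limitations.** We have not determined the leading constant for tanh, the optimal count for two hidden layers, or the count when the headroom is comparable to $T$. The lower bounds do not cover recurrent networks, and we make no claim that training finds our constructions.

## Appendix A. Proofs

We write $E=\log L$. Constants $c,C>0$ may change from line to line. We use two standard quadrature rules.

**(G) Gauss quadrature.** Let $\nu$ be a finite positive measure on a compact interval $I$. Some positive measure with at most $n$ atoms in $I$ integrates all polynomials of degree less than $2n$ as $\nu$ does. For a function within $\delta$ of such a polynomial on $I$, the two integrals differ by at most $2\delta\nu(I)$. Applying this on short intervals is the known technique of local moment matching; see Ma et al. (2024) and the references there.

**(T) Trapezoidal rule** (Trefethen and Weideman, 2014, Theorem 5.1). Let $f$ be analytic in $|\operatorname{Im}u|<v$ and tend to $0$ uniformly there as $|u|\to\infty$. If $\int|f|\le K$ along every horizontal line in the strip, then for $\Delta>0$,
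$$\Big|\Delta\sum_{j\in\mathbb Z}f(j\Delta)-\int_{\mathbb R}f\Big|\le\frac{2K}{e^{2\pi v/\Delta}-1}.$$

### A.1 Proof of Lemma 3

For the upper bound, rescale an optimal mixture for length $4T$ to length $2T$ and error $1/2$. Normalizing its total mass to $2T$ adds error at most $1/2$. Then $g(t)=M(t+T)-T$ has output weights $m_j/2$, which sum to $T$.

For the lower bound, let $g$ be admissible. Since $g(T)-g(-T)\ge2T-2$, its positive output weights sum to at least $T-1$. Its negative weights therefore have absolute sum at most $H+1$. Delete those neurons. The resulting increasing function $g_+$ has error at most $H+2$ at the integers in $[-T,T]$, and hence at most $H+3$ on that whole interval.

The function $g_+$ rises by at least $2T-2H-4$ on $[-T,T]$ and by at most $2T+2H$ on $\mathbb R$. So it rises by at most $4H+4$ outside $[-T,T]$, and $|g_+(-\infty)+T|\le5H+6$. The mixture $g_+(x-T)-g_+(-\infty)$ is thus within $6H+9$ of $r_{2T}$ everywhere. Rescale by $9(1+H)$. ∎

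### A.2 Proof of Lemma 4

Put $y_j=\pi/(2w_j)$ and $p_j=c_j+iy_j$. In the upper half-plane, term $j$ has simple poles at $c_j+iky_j$ for $k=1,3,5,\dots$, each with residue $m_jy_j/\pi>0$. We isolate some first poles ($k=1$) by interpolation, as in the power-sum method of Turán (1984). The additional task is to control the infinitely many higher poles.

**Step 1: a concave weight.** Let $J$ index the $n$ terms with $|c_j-x_0|\le RY$. We may assume $J\neq\emptyset$. Define
$$\psi(z)=\Big(\frac{Y}{z-x_0+iY}\Big)^q,\qquad \Omega(y)=q\sqrt{y/Y}+\sum_{j\in J}\frac{\sqrt{y/y_j}}{1+\sqrt{y/y_j}}.$$
Let $A$ be a large absolute constant, chosen below. Let the index $*\in J$ maximize $m_j|\psi(p_j)|e^{-A\Omega(y_j)}$. With $\alpha_j=\sqrt{y_*/y_j}$, put
$$\nu=y_*\Omega'(y_*)=\frac q2\sqrt{y_*/Y}+\sum_{j\in J}\frac{\alpha_j}{2(1+\alpha_j)^2}\ \ge\ \frac18 .$$
Let $n(y)$ count the $j\in J$ for which $y_j$ lies between $y$ and $y_*$, endpoints included. We claim that
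$$\Omega(y_*)+\Omega'(y_*)(3y-y_*)-\Omega(y)\ \ge\ \frac\nu3+\frac{n(y)}{27}\qquad(y\ge0). \tag{2}$$

With $\alpha=\alpha_j$ and $\beta=\sqrt{y/y_j}$, summand $j$ of $\Omega$ contributes
$$\frac{(\alpha-\beta)^2\big(1+\frac{2\alpha}{1+\beta}\big)+2\beta^2}{2\alpha(1+\alpha)^2}$$
to the left side. Since $(\alpha-\beta)^2+2\beta^2\ge2\alpha^2/3$, this is at least two thirds of its contribution to $\nu$. The same inequality gives the same conclusion for $q\sqrt{y/Y}$.

The displayed quantity is also at least $1/4$ if $\alpha\le1\le\beta$, at least $2/27$ if $\beta\le1\le\alpha\le2$, and at least $(\alpha-1)^2/(2\alpha(1+\alpha))\ge1/12$ if $\beta\le1$ and $\alpha\ge2$. So the left side of (2) is at least $2\nu/3$ and at least $2n(y)/27$. Averaging proves (2).

**Step 2: a good circle.** Let $B(z)=\prod_{j\in J}(z-p_j)/(z-\bar p_j)$ and $\rho_j=|p_j-p_*|/y_*$. On the circle $|z-p_*|=\rho y_*$, where $0<\rho<1/6$,
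$$-\log|B(z)|=\frac12\sum_{j\in J}\log\Big(1+\frac{4y_j\operatorname{Im}z}{|z-p_j|^2}\Big)\le\frac12\sum_{j\in J}\log\Big(1+\frac{5\alpha_j^{-2}}{(\rho-\rho_j)^2}\Big).$$
Summand $j$ on the right has integral $\pi\sqrt5/\alpha_j$ over $\rho\in\mathbb R$. If $\alpha_j^2<1/2$, then $\rho_j-\rho\ge\frac5{12}\alpha_j^{-2}$, so the summand is at most $15\alpha_j^2$. In either case its mean over $(0,1/6)$ is at most $C\alpha_j/(1+\alpha_j)^2$. Fix a circle on which $|B|\ge e^{-C\nu}$.

**Step 3: a test function.** Put $\lambda=A\Omega'(y_*)=A\nu/y_*$ and
$$\varphi(z)=e^{i\lambda(z-p_*)}\,\frac{\psi(z)}{\psi(p_*)}\Big(\frac{2iy_*}{z-\bar p_*}\Big)^2 .$$
On the circle, $|\psi(p_*)/\psi(z)|\le\exp\big(qy_*/(6(y_*+Y))\big)\le e^{\nu/6}$. Hence $|1/(B\varphi)|\le e^{(A/6+C)\nu}$ there, with $C$ independent of $A$. Take $A\ge6C$.

Let $\Pi$ be the sum of the principal parts of $1/(B\varphi)$ at its poles inside the circle. The rational function $P=B\Pi$ has no poles in the closed upper half-plane and vanishes at infinity. On the real line, $|B|=1$, and Cauchy's formula bounds $|\Pi|$ by the maximum of $|1/(B\varphi)|$ on the circle. By the maximum principle, $|P|\le e^{A\nu/3}$ in the closed upper half-plane.

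Set $U=P\varphi$. For $j\in J$, the value $U(p_j)$ is $1$ if $p_j$ is inside the circle and $0$ otherwise. Also,
$$|U(z)|\le e^{A\nu/3-\lambda(\operatorname{Im}z-y_*)}\,\frac{|\psi(z)|}{|\psi(p_*)|}\,\frac{4y_*^2}{|z-\bar p_*|^2}. \tag{3}$$

**Step 4: residues.** We have $U(z)=O(|z|^{-4})$, so $\int_{\mathbb R}xU(x)\,dx=0$. Apply the residue theorem to each term of $M$, on rectangles whose heights are even multiples of $y_j$. This gives
$$\frac1{2i}\int_{\mathbb R}(M(x)-x)U(x)\,dx=\sum_jm_jy_j\sum_{k=1,3,\dots}U(c_j+iky_j). \tag{4}$$
The first poles with $j\in J$ contribute a real number that is at least $m_*y_*$. For the other poles we use $\sum_{k\ge1}4y_jy_*^2/(y_*+ky_j)^2\le4y_*$.

Consider the poles with $j\in J$ and $k\ge3$. The modulus $|\psi|$ decreases upward along vertical lines. By (3), the choice of $*$, and (2), these poles contribute at most
$$4m_*y_*\sum_{j\in J}e^{-An(y_j)/27}\le8m_*y_*\sum_{s\ge1}e^{-As/27}\le\tfrac12m_*y_*$$
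in modulus, once $A$ is large. The middle step sorts the $y_j$ on each side of $y_*$.

By (2) at $y=0$, the exponential in (3) never exceeds $e^{A\Omega(y_*)}$. At poles with $j\notin J$ we have $|\psi|\le R^{-q}$, and the total mass is at most $L+1$. On the real line, $|M(x)-x||\psi(x)|\le1+LR^{-q}$. Indeed, outside $[0,L]$ we have $|M(x)-x|\le1+|x-x_0|$ and $|x-x_0||\psi(x)|\le YR^{1-q}\le LR^{-q}$. Inserting these bounds into (4) yields
$$m_*|\psi(p_*)|e^{-A\Omega(y_*)}\le C(1+LR^{-q}).$$

By maximality, the same bound holds for every $j\in J$. For a term as in the lemma, $y_j\le Y$, so $|\psi(p_j)|\ge3^{-q}$ and $\Omega(y_j)\le q+n$. The claim follows. ∎

### A.3 Proof of Theorem 5

By Lemma 3, it suffices to show that $n_{\tanh}(L)=\Theta(E^3)$ as $L\to\infty$. Bounded values of $T/(1+H)$ are covered by $N_{\tanh}(T,H)\ge1$. Here $S(z)=1/(1+e^{-2z})$.

**Lower bound.** Let $\|M-r_L\|_\infty\le1$. We may assume that $M$ has at most $E^3$ terms. Take $x_0\in[L^{9/10},L/2]$ and $Y=64x_0/E$. Form $M_1$ from $M$ by deleting three groups of terms:

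- Those with $m_j<\sqrt L$. Their total mass is at most $E^3\sqrt L$.
- Those with $w_jc_j\le E/4$. Their total mass is at most $1+\sqrt L$, because $M(0)\le1$.
- The remaining ones with $c_j>4x_0$. They sum to at most $(L+1)L^{-1/4}$ on $[0,2x_0]$.

Thus $M_1(x)=x+o(Y)$ on $[0,2x_0]$. Every surviving term has $m_j\ge\sqrt L$ and $w_j\ge4/Y$.

Some surviving center is within $Y$ of $x_0$. Otherwise, $e^{-2|u|}\le\operatorname{sech}^2u\le4e^{-2|u|}$ would give
$$M_1'(x-Y/2)+M_1'(x+Y/2)\ge\tfrac14e^4M_1'(x)\qquad(|x-x_0|\le Y/2).$$
Integrating would give $2Y\ge13Y-o(Y)$, which is false.

Apply Lemma 4 to $M$ and this term, with $R=C_0^4$ and $q=\lceil E/\log R\rceil$. It gives $\sqrt L\le2C_0^{n+1}L^{1/4}$. Hence $[x_0-RY,x_0+RY]$ contains the centers of $n\ge cE$ terms.

On a logarithmic axis this window has length $O(1/E)$, while $x_0$ ranges over an interval of length $E/10-\log2$. There are therefore $cE^2$ disjoint windows, and $M$ has at least $cE^3$ terms.

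**Upper bound.** The probability densities $\rho_w(x)=\frac w2\operatorname{sech}^2(wx)$ and $Q_w(x)=\frac{2w}\pi\operatorname{sech}(2wx)$ have Fourier transforms $u/\sinh u$ and $1/\cosh(u/2)$, where $u=\pi\xi/(2w)$. Hence $\rho_w=Q_w*\rho_{2w}$.

Let $d_k=2^{-k-1}L$, $I_k=[d_k,L-d_k]$ and $w_k=E/d_k$. Choose $K$ with $1\le d_K<2$. The cumulative function of $\mathbf 1_{I_K}*\rho_{w_K}$ is within $O(1)$ of $r_L$. Since $I_0$ is a point, telescoping gives
$$\mathbf 1_{I_K}*\rho_{w_K}=\sum_{k<K}h_k*\rho_{w_{k+1}},\qquad h_k=\mathbf 1_{I_{k+1}}-\mathbf 1_{I_k}*Q_{w_k}.$$

Let $J_k$ be the set of points within $d_k/2$ of an endpoint of $I_k$. On $J_k\subset I_{k+1}$ we have $0\le h_k\le1$. Off $J_k$ we have $|h_k(x)|\le Ce^{-2w_k\operatorname{dist}(x,\partial I_k)}$, with integral at most $Cd_k/L$. Restricting every $h_k$ to $J_k$ thus costs $O(1)$ in total.

Cut $J_k$ into $O(E)$ intervals of length at most $1/w$, where $w=w_{k+1}$. For real $x$, the function $c\mapsto S(w(x-c))$ is analytic and bounded by $1$ in $|\operatorname{Im}c|\le\pi/(4w)$. On each interval, its Taylor polynomial of degree $2n-1$ about the midpoint has error $O((2/\pi)^{2n})$.

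Apply (G) to $h_k(c)\,dc$ on each interval with $n=\lceil2E\rceil$. The total mass is $O(L)$, so the total error is $O(1)$. The resulting mixture has $O(KE^2)=O(E^3)$ terms. Rescaling by a constant finishes the proof. ∎

### A.4 Proof of Theorem 6

By Lemma 3, it suffices to show that $n_{\operatorname{erf}}(L)=(\gamma/(2\pi)+o(1))E^2$. Write the terms as $m_j\Phi((x-c_j)/s_j)$, where $\Phi$ is the distribution function of a standard normal variable $Z$. In this proof, $a\lesssim b$ means $a\le L^{o(1)}b$ uniformly.

Let $v\approx0.4985$ attain the minimum defining $\gamma$, and put $\mu=\cos^2v/\cos2v$. Then
$$\gamma v=\mu,\qquad \mu(1-\tan^2v)=1,\qquad 2v\tan v=\cos2v, \tag{5}$$
where the last identity is the stationarity condition.

#### Upper bound

**Step 1: blocks.** Fix an integer $K\ge1$. For $0\le k\le K$, let $d_k=L^{k/K}/2$ and $\Psi_k(x)=\Phi(10\sqrt E(1-x/d_k))$. Put $\chi_k=\Psi_k(1-\Psi_{k-1})$ for $k\ge1$.

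The function $\chi_k$ differs from $\Psi_k-\Psi_{k-1}$ by $o(1)$ in $\|\cdot\|_1$, and $\Psi_K(x)+\Psi_K(L-x)=1$. Hence $\sum_k(\chi_k(x)+\chi_k(L-x))$ is within $O(1)$ of $\mathbf 1_{[0,L]}$ in $\|\cdot\|_1$. It remains to approximate the cumulative function of each $\chi_k$.

**Step 2: a flat sum of Gaussians.** Fix $k$. Put $\Lambda=kE/K$, $\Delta=2\pi/(\gamma\Lambda)$, and
$$f(u)=e^{-\Lambda(e^u-1)^2}-e^{-\Lambda(e^{2u}+1)},\qquad I=\int_{\mathbb R}f\ge c\Lambda^{-1/2}.$$
For $|\operatorname{Im}u|\le v$, maximizing over $|e^u|$ gives $-\operatorname{Re}(e^u-1)^2\le\mu-1$. In this strip, $|f|\le C\Lambda|e^u|$ for $\operatorname{Re}u\le-\log\Lambda$, and $f$ decays doubly exponentially for $\operatorname{Re}u\ge2$. Its integrals along horizontal lines are therefore $\lesssim e^{(\mu-1)\Lambda}$ in absolute value. Since $2\pi v/\Delta=\mu\Lambda$, rule (T) gives
$$\Big|\frac\Delta I\sum_{j\in\mathbb Z}f(\log x-j\Delta)-1\Big|\lesssim e^{-\Lambda}\qquad(x>0).$$

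Let $p(x)=\frac\Delta I\sum_ce^{-\Lambda(x/c-1)^2}$, summed over the $O(E^2)$ centers $c=e^{j\Delta}$ in $[d_{k-1}/4,\sqrt Ed_k]$. For $x\in[d_{k-1}/2,2d_k]$, each omitted argument $u=\log(x/c)$ has $e^u\ge2$ or $e^u\le2/\sqrt E$. In the first case $f(u)\le e^{-\Lambda(e^u-1)^2}$, and in the second $f(u)\lesssim e^{u-\Lambda}$. For each retained center, dropping the second exponential in $f$ costs at most $e^{-\Lambda}$.

Thus $|p-1|\lesssim e^{-\Lambda}$ on $[d_{k-1}/2,2d_k]$. Outside this interval, $p\lesssim1$ and $\chi_k$ has integral $o(1)$. Since $d_k\le e^\Lambda$, we obtain $\|p\chi_k-\chi_k\|_1\lesssim1$.

**Step 3: the ends of a block.** The term of $p$ with center $c$ has mass $\lesssim ce^{-\Lambda}\lesssim1$ outside $[2c/\sqrt E,2c]$. For $c\in[\sqrt Ed_{k-1},d_k/4]$ we may therefore drop the factor $\chi_k$, at total cost $\lesssim1$. There are at most $1+\gamma kE^2/(2\pi K^2)$ such terms.

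The other centers form two groups, each contained in $[d/4,\sqrt Ed]$ with $d=d_{k-1}$ or $d=d_k$. At cost $\lesssim1$, replace $\chi_k$ by $1-\Psi_{k-1}$ for the first group and by $\Psi_k$ for the second. These factors are positive integrals of Gaussians of standard deviation $d/(10\sqrt E)$. The terms of the group have at least this standard deviation.

A product of two Gaussians is a positive multiple of a Gaussian, and inverse variances add. Each group, multiplied by its factor, therefore equals $\nu*\mathcal N(0,s^2)$, where $s=d/(20\sqrt E)$ and $\nu$ is a positive measure of mass $\lesssim L$. This convolution has mass $\lesssim1$ outside $[0,2\sqrt Ed]$. So does $\nu$, because a Gaussian centered outside an interval has at least half of its mass outside it.

Discard this part of $\nu$, and cut the interval into $O(\sqrt E)$ pieces of length at most $d$. Fourier inversion gives $\|\Phi^{(2n)}\|_\infty\le\sqrt{(2n)!}$. On each piece, the Taylor remainder of order $2n$ of $c\mapsto\Phi((x-c)/s)$ is thus at most $(50eE/n)^n$. Rule (G) with $n=\lceil400E\rceil$ replaces the group by $O(E^{3/2})$ terms, with cumulative error $\lesssim1$.

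Summing over the blocks and their reflections gives error $L^{o(1)}$ with $\frac\gamma{2\pi}(1+1/K)E^2+o(E^2)$ terms. Rescale, and then let $K\to\infty$.

#### Lower bound

We count sign changes of a solution of the heat equation. This idea goes back to Sturm (see Angenent, 1988), and Kalai et al. (2010) use it for Gaussian mixtures. We prove the version needed here directly.

Let $\|M-r_L\|_\infty\le1$. We may assume that $M$ has $n\le E^2$ terms. Fix $\theta\in(0,1)$ and put $\varepsilon=L^{-\theta}$ and $\ell=L^{1-\theta}+10$. After rescaling and translating, $M$ is within $\varepsilon$ of the ramp that starts from $0$ and has slope $1$ on $[5,\ell-5]$.

Let $k_j(x,t)$ be $m_j$ times the density of $\mathcal N(c_j,s_j^2-t)$ for $0\le t<s_j^2$, and let it be $0$ for $t\ge s_j^2$. This function is lower semicontinuous. Away from its *source* $(c_j,s_j^2)$, it is a smooth solution of
$$u_t+\tfrac12u_{xx}=0. \tag{6}$$
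With $X=\ell/E^2$, another solution for $x>0$ is
$$G(x,t)=\operatorname{Re}\,\mathbb E\,\eta(x+i\sqrt tZ),\qquad \eta(z)=\frac1z\exp\Big(\frac{i\gamma}2(\log z)^2-\frac zX\Big).$$
Note that $|\eta(z)|=|z|^{-1-\gamma\arg z}e^{-\operatorname{Re}z/X}$.

Put $\xi(x,t)=e/x+2t(\log x)/x^2$. For $b\in[1,1+1/E]$, let $\Gamma_b$ be the arch formed by the curve $\{\xi=b,\ e/b\le x\le\ell/2\}$ and its reflection in $x=\ell/2$. Both feet of the arch lie on $t=0$.

**Step 1: $|G|\le C\sqrt E$ on every $\Gamma_b$.** For $x\ge\ell/2$ we have $|G|\le L^Ce^{-E^2/2}$. For $x\le4$, $G$ is bounded. On the rest of the arch, $\Lambda=x^2/(2t)$ satisfies $\Lambda=\log x+O(1)$ and $\Lambda\ge1$.

The expectation defining $G$ is an integral of $\eta(z)e^{(z-x)^2/(2t)}$ along $\operatorname{Re}z=x$. Shifting the contour to $z=x(\mu-iu)$ gives
$$|G|\le C\sqrt\Lambda\int_{\mathbb R}(1+u^4)e^{\Lambda h(u)}du,\qquad h(u)=-1+\gamma\arctan\frac u\mu+(\mu-1)^2-u^2 .$$
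The function $h$ is concave for $u\ge0$, and $h(-u)\le h(u)$ there. By (5), both $h$ and $h'$ vanish at $u=\mu\tan v$. Hence $h\le0$, so $e^{\Lambda h}\le e^h$ and the integral is bounded.

**Step 2: some $\Gamma_b$ avoids all sources and has $\sum_jk_j\le1/2$ on it.** Suppose that $k_j(x,t)\ge1/(2n)$ at a point on the left half of $\Gamma_b$, and put $s=\sqrt{s_j^2-t}$. Then $k_j(\cdot,t)\ge1/(4n)$ on the interval of length $s$ that starts at $x$ and points toward $c_j$.

For $|x'-x|\le x/E$ we have $\mathbb P(x'+\sqrt tZ\le5)\gtrsim1/x$. This is immediate for $x\le4$, and otherwise follows from $x^2/(2t)=\log x+O(1)$. Therefore
$$\varepsilon\ge M(5)\ge\int k_j(x',t)\,\mathbb P(x'+\sqrt tZ\le5)\,dx'\gtrsim\frac{\min(s,x/E)}x .$$
It follows that $s\lesssim\varepsilon x$. The inequality $k_j(x,t)\ge1/(2n)$ also gives $|x-c_j|\le s\sqrt{2\log(nL/s)}\lesssim\varepsilon x$. Consequently $|b-\xi(c_j,s_j^2)|\lesssim\varepsilon$.

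The right half is symmetric, since $M(\infty)-M(\ell-5)\le2\varepsilon$. So the values of $b$ for which some $k_j$ reaches $1/(2n)$ on $\Gamma_b$ have measure $\lesssim\varepsilon$, which is $o(1/E)$. Only finitely many arches meet a source. Fix any remaining $b$.

**Step 3: many sign changes.** Let $D$ be the compact region between $\Gamma_b$ and $t=0$, and define
$$F(x,t)=\sum_jk_j(x,t)-1-\sqrt\varepsilon\,\big(G(x,t)+G(\ell-x,t)\big).$$
By Steps 1 and 2, $F<0$ on $\Gamma_b$.

We have $G(x,0)=x^{-1}e^{-x/X}\cos(\frac\gamma2\log^2x)$. Between consecutive zeros in $[5,X]$, its integral has modulus at least $c/E$. On the same interval, the integrals of $M'-1$ and $G(\ell-x,0)$ are $O(\varepsilon)$. The integrals of $F(\cdot,0)$ over these intervals therefore alternate in sign. The same holds at the other end.

Hence the base of $D$ contains at least $\frac\gamma{2\pi}\log^2X-O(1)$ points where $F>0$, with a point where $F<0$ between any two of them.

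**Step 4: each of these points needs its own source.** Consider the components of $\{F>0\}$ in $D$ with the sources removed.

First, the points lie in different components. Otherwise a simple arc on which $F>0$ joins two of them through $t>0$. Together with the base, it bounds a compact region containing a point where $F<0$. For small $\delta>0$, the function $F-\delta t$ attains its minimum over this region at a point $(x_1,t_1)$ off the arc. Near this point and for $t\ge t_1$, $F$ agrees with a smooth solution of (6), even if the point is a source. Minimality gives $F_t\ge\delta$ and $F_{xx}\ge0$, contradicting (6).

Second, for each component $W$ there is a source at which $F$ has a positive upper limit along $W$. Otherwise $F\mathbf 1_W$ is continuous on $D$. For small $\delta>0$, the function $F\mathbf 1_W+\delta t$ then attains its maximum in $W$, and hence off $\Gamma_b$. There $F_t\le-\delta$ and $F_{xx}\le0$, again contradicting (6).

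Third, a source $(c,s^2)$ serves at most one component. Near it, write $F=k+F_0$, where $k$ collects the terms with this source and $F_0$ is continuous. A short vertical segment just below the source lies in $\{F>0\}$, because $k\to\infty$ along it.

Suppose that points of $W$ with $F\ge\delta>0$ approach the source. If infinitely many have $t\ge s^2$, then $F_0(c,s^2)\ge\delta$, and $W$ contains a punctured neighborhood of the source. Otherwise, move a sufficiently close point horizontally to $x=c$. Along the way $k$ increases and $F_0$ changes by less than $\delta$, so $F$ stays positive. In both cases $W$ contains the vertical segment, which determines $W$.

We conclude that $n\ge\frac\gamma{2\pi}\log^2X-O(1)=\big(\frac\gamma{2\pi}(1-\theta)^2-o(1)\big)E^2$. Let $\theta\to0$. ∎

### A.5 Proof of Proposition 7

By Lemma 3, it suffices to show that $n_\sigma(L)=\Theta(L)$. A staircase of $\lceil L\rceil$ equal and sufficiently steep terms gives the upper bound.

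Conversely, let $\|M-r_L\|_\infty\le1$. Terms with centers outside $[0,L]$ have total mass at most $6$, since $S(0)=1/2$. For the others, $M(0)\le1$ gives $\sum_jm_j/(1+w_jL)\le C$. For a small constant $w_0$ and large $L$, those with $w_j\le w_0$ thus have total mass at most $L/2$. Each term with $w_j>w_0$ satisfies
$$m_j\sigma(1)\le M(c_j+1/w_0)-M(c_j-1/w_0)\le2/w_0+2.$$
The total mass is at least $L-1$, so there are at least $cL$ such terms. ∎

### A.6 Proof of Theorem 8

For $|t|\le T$, put $\alpha=T+\frac12+t$ and $\beta=T+\frac12-t$. Frullani's formula gives
$$\log\frac\alpha\beta=\int_{\mathbb R}\big(\tanh(e^u\alpha)-\tanh(e^u\beta)\big)\,du .$$
In $|\operatorname{Im}u|\le\pi/4$, the integrand is bounded by $C\min(1,T|e^u|,e^{-|e^u|/2})$. Apply (T) with $K=O(\log T)$ and $\Delta=1/\log T$, and keep only the nodes with $|u|\le3\log T$. This gives a sum $h(t)$ of at most $12\log^2T+2$ tanh neurons with $h(t)=\log(\alpha/\beta)+O(T^{-2})$.

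The network $g(t)=T\tanh(h(t)/2)$ has the single output weight $T$, so its headroom is zero. Moreover,
$$g(t)=T\,\frac{\alpha-\beta}{\alpha+\beta}+O(1/T)=\frac{Tt}{T+\frac12}+O(1/T),$$
which is within $\frac12+O(1/T)$ of $t$. ∎

### A.7 Proof of Corollary 9

An $n$-component mixture at Kolmogorov distance $\delta$ from the uniform distribution shows, by rescaling, that $n_\sigma(1/\delta)\le n$. Conversely, if $n_\sigma(L)\le n$, then rescaling and normalizing the total mass gives distance at most $2/L$. The claim follows by inverting the estimates for $n_{\tanh}$ and $n_{\operatorname{erf}}$ from A.3 and A.4. ∎
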